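# Acyclic directed graphs representing all but a few maximal triples of a graphoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of a graphoid, given by its $m$ maximal triples on $n$ variables, can be represented by an acyclic directed graph (DAG). For every set $D$ of maximal triples we give a necessary and sufficient condition for the existence of an independence map representing all the others. The condition ranges over orderings of $D$ instead of orderings of the variables, and $D=\emptyset$ is the case of perfect maps. We also show that an independence map missing at most $d$ maximal triples can be found, or shown not to exist, in time $(d+2)^{O(d)}n^{O(1)}m$. The problem is NP-hard when $d$ is part of the input, and under the Exponential Time Hypothesis the factor $(d+2)^{O(d)}$ cannot be replaced by $2^{o(d)}$.

**Keywords:** Independence models; Graphoid properties; Fast closure; Acyclic directed graphs; Perfect map; Fixed-parameter tractability

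## 1. Introduction

Acyclic directed graphs are a standard language for conditional independence [12,14], but many independence models cannot be expressed in it exactly. One then looks for an independence map (I-map), that is, a DAG asserting only true independencies, which omits as little as possible.

We consider models closed under the graphoid properties, such as those induced by strictly positive probabilities. The model $\bar J$ generated by a set $J$ of statements is determined by the set $J_*$ of its maximal triples, called the fast closure [1,18].

Baioletti, Busanello and Vantaggi [2, Theorem 2] proved that $\bar J$ has a perfect map if and only if, for some ordering of the $n$ variables, every triple of $J_*$ satisfies four conditions. Their algorithm backtracks over the $n!$ orderings. For models with no perfect map, they later proposed to find an I-map representing as many triples of $J_*$ as possible, again by backtracking [3].

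Our main result extends their theorem from the whole of $J_*$ to any subset $J_*\setminus D$ and removes the search over orderings of the variables. Only an ordering of $D$ has to be chosen, after which a greedy procedure builds the graph (Theorem 1). Moreover, $D$ need not be known in advance. Given $J_*$, with $m=|J_*|$, all inclusion-minimal feasible sets $D$ of size at most $d$ can be listed in time $(d+2)^{O(d)}n^{O(1)}m$ (Theorem 2). So the optimization problem of [3] is fixed-parameter tractable in the number of omitted triples. Under the Exponential Time Hypothesis, the exponent $O(d\log d)$ is optimal up to the logarithm (Theorem 3).

As in [2,3], the algorithms start from $J_*$. The cost of computing it from $J$ is not included in our bounds.

Sections 2 and 3 contain the notions we need about graphoids and graphs. Section 4 describes the greedy procedure, and Section 5 proves the characterization. Section 6 gives the search algorithm and Section 7 the lower bounds. Related work is discussed in Section 8.

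## 2. Graphoid

Let $S$ be a set of $n$ variables. A *triple* $\theta=(A,B,C)$ consists of pairwise disjoint subsets of $S$, with $A,B$ nonempty, and states that $A$ is independent of $B$ given $C$. We call $A$ and $B$ its *sides* and $X_\theta=A\cup B\cup C$ its *support*, and we put $C_\theta=C$. The triple *separates* two variables if they lie in different sides. Braces around singletons are often omitted.

A set of triples is a *graphoid* if it is closed under the following rules:

- G1: from $(A,B,C)$ deduce $(B,A,C)$;
- G2: from $(A,B\cup B',C)$ deduce $(A,B,C)$;
- G3: from $(A,B\cup B',C)$ deduce $(A,B,B'\cup C)$;
- G4: from $(A,B,B'\cup C)$ and $(A,B',C)$ deduce $(A,B\cup B',C)$;
- G5: from $(A,B,B'\cup C)$ and $(A,B',B\cup C)$ deduce $(A,B\cup B',C)$.

We use G1 without mention. Expressions with an empty side are called *trivial* and are regarded as true in every model.

### 2.1. Fast closure

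Let $J\ne\emptyset$ and let $\bar J$ be the least graphoid containing $J$. A triple $(A',B',C')$ is *g-included* in $\theta$ if $A'$ and $B'$ are contained in different sides of $\theta$ and $C_\theta\subseteq C'\subseteq X_\theta$. Equivalently, it follows from $\theta$ by G1–G3 [1].

The *fast closure* $J_*$ consists of the triples of $\bar J$ that are maximal under g-inclusion, with $(A,B,C)$ and $(B,A,C)$ identified. Thus a triple belongs to $\bar J$ exactly when it is g-included in a member of $J_*$. We write $m=|J_*|$.

### 2.2. Boundaries

For $x\in X\subseteq S$, define the Markov boundary of $x$ in $X$ and its closed version by

$$bd(x,X)=\{y\in X\setminus x:\ (x,y,X\setminus\{x,y\})\notin\bar J\},\qquad M(x,X)=bd(x,X)\cup x .$$

We use three standard properties (cf. [14]).

- **B1.** $(A,B,C)\in\bar J$ if and only if $bd(x,A\cup B\cup C)\cap B=\emptyset$ for all $x\in A$.
- **B2.** If $M(x,X)\subseteq Y\subseteq X$, then $M(x,Y)=M(x,X)$.
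- **B3.** A variable $y\in X$ lies outside $M(x,X)$ if and only if some $\theta\in J_*$ with $C_\theta\subseteq X\subseteq X_\theta$ separates $x$ and $y$.

The two directions of B1 follow from G3 and from repeated use of G5. In B2, the inclusion $M(x,Y)\subseteq M(x,X)$ follows from B1 and G2. For the other inclusion, apply G4 to $(x,X\setminus Y,Y\setminus x)$ and $(x,Y\setminus M(x,Y),bd(x,Y))$, and then use B1. Property B3 restates g-inclusion, and shows that a boundary can be computed in time $O(nm)$.

## 3. Graphs and maps

In a DAG $G$ on $S$, let $pa(x)$ be the set of parents of $x$ and let $fa(x)=pa(x)\cup x$ be its *family*. A set is *ancestral* if it contains the parents of all its elements. The *moral graph* of an ancestral set $Y$ has vertex set $Y$ and joins two variables when both lie in $fa(x)$ for some $x\in Y$.

We say that $G$ *represents* $(A,B,C)$ if $C$ d-separates $A$ from $B$. It is an *I-map* if every triple it represents is in $\bar J$. It is a *perfect map* if it represents exactly $\bar J$. The following facts are classical [12,14].

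- **D1.** $G$ represents $(A,B,C)$ if and only if every path from $A$ to $B$ meets $C$ in the moral graph of the least ancestral set containing $A\cup B\cup C$.
- **D2.** The triples represented by $G$ form a graphoid that also satisfies *composition*: $(A,B,C)$ and $(A,B',C)$ imply $(A,B\cup B',C)$.
- **D3.** Fix a topological ordering of $G$, and let $S_{(x)}$ be the set of predecessors of $x$. Then $G$ is an I-map if and only if all its *basic triples* $(x,S_{(x)}\setminus pa(x),pa(x))$ are in $\bar J$.

By D1,

$$\text{if } Y \text{ and } U \text{ are ancestral, then } G \text{ represents } (Y\setminus U,\ U\setminus Y,\ Y\cap U). \tag{1}$$

The next lemma is the single-triple form of the argument in [2, Theorem 2].

**Lemma 1.** *An I-map $G$ represents $\theta=(A,B,C)\in J_*$ if and only if, for every $x\in X_\theta$, the family $fa(x)$ is contained in $A\cup C$ or in $B\cup C$. In that case $X_\theta$ is ancestral.*

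**Proof.** The condition makes $X_\theta$ ancestral and excludes moral edges between $A$ and $B$, so it is sufficient by D1.

Conversely, let $G$ represent $\theta$, and let $Y$ be the least ancestral set containing $X_\theta$. Let $A'$ be the set of vertices reachable from $A$ in the moral graph of $Y$ without meeting $C$. By D1, $G$ represents $(A',Y\setminus(A'\cup C),C)$. This triple belongs to $\bar J$ and g-includes $\theta$, so maximality gives $Y=X_\theta$. For $x\in X_\theta$, the family $fa(x)$ is a clique of the moral graph, and hence cannot meet both $A$ and $B$. □

**Definition 1.** A set $D\subseteq J_*$ is *removable* if some I-map of $\bar J$ represents every triple of $J_*\setminus D$. The *defect* $\operatorname{def}(J)$ is the least size of a removable set.

A perfect map exists exactly when the defect is zero. A small defect does not mean that few independence statements are lost.

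**Example 1.** Split $S$ into blocks $A_1,\dots,A_4$ of equal size. Form an undirected graph by joining all pairs except those between $A_1$ and $A_3$ and those between $A_2$ and $A_4$. Its separation statements form a graphoid with fast closure

$$\{(A_1,A_3,A_2\cup A_4),\ (A_2,A_4,A_1\cup A_3)\}.$$

In any I-map, the last variable, say $x\in A_1$, has all of $A_2\cup A_4$ among its parents. So the I-map misses all the true statements $(u,v,C)$ with $u\in A_2$, $v\in A_4$ and $C\supseteq A_1\cup A_3$. There are at least $2^{n/2-2}$ of them.

Nevertheless the defect is 1. Order the blocks as $A_2,A_4,A_1,A_3$ and draw all forward arcs except those from $A_1$ to $A_3$. This I-map represents the first triple.

## 4. ELIMINATE function

### 4.1. Layered sets

Fix $R\subseteq J_*$ and put $R(x)=\{\theta\in R:x\in X_\theta\}$. The variables with a given value of $R(x)$ form a *class* $T$ of $R$, and we denote that value by $R_T$. Define

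$$Z_T=\bigcap_{\theta\in R_T}X_\theta,\qquad U_T=\bigcup_{\theta\in R\setminus R_T}X_\theta,$$

where an empty intersection is $S$. Then $T=Z_T\setminus U_T$. A triple of $R$ belongs to $R_T$ as soon as its support meets $T$.

**Definition 2.** The set $R$ is *layered* if $(T,\ U_T\setminus Z_T,\ Z_T\setminus T)\in\bar J$ for every class $T$.

**Lemma 2.** *If some I-map represents all of $R$, then $R$ is layered. If $R$ is not layered, one can find in time $n^{O(1)}m$ a set $Q\subseteq R$, with $|Q|\le\operatorname{def}(J)+2$, that meets every removable set.*

**Proof.** If an I-map represents $R$, then $Z_T$ and $U_T$ are ancestral by Lemma 1, and (1) gives the first claim.

Suppose that Definition 2 fails for $T$. By B1, there are $x\in T$ and $y\in bd(x,T\cup U_T)\setminus Z_T$. Choose $\theta\in R_T$ whose support $Y=X_\theta$ omits $y$. Then $(T,U_T\setminus Y,U_T\cap Y)\notin\bar J$, again by B1.

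For $F\subseteq R$, let $U(F)$ be the union of the supports of its members. Call $F$ *bad* if

$$(Y\setminus U(F),\ U(F)\setminus Y,\ Y\cap U(F))\notin\bar J .$$

Since $T\subseteq Y\setminus U_T$, rule G2 shows that every $F$ with $U(F)=U_T$ is bad. Start from such a set with at most $n$ members. Delete members one at a time, keeping the set bad, until this is no longer possible. Call the result $F$ and put $Q=F\cup\{\theta\}$. By Lemma 1 and (1), no I-map represents all of $Q$. So $Q$ meets every removable set.

It remains to bound $|F|$. The set $V=Y\setminus U(F)$ is nonempty, because $F$ is bad. For $\eta\in F$ the set $F\setminus\eta$ is not bad, so G3 gives

$$\tau_\eta=(V,\ U(F\setminus\eta)\setminus Y,\ Y\cap U(F))\in\bar J .$$

For any two distinct members of $F$, the second sides of these triples have union $U(F)\setminus Y$.

Take an I-map $G$ that misses exactly $\operatorname{def}(J)$ triples of $J_*$. It represents $\tau_\eta$ for at most one $\eta$, counting trivial triples as represented, since otherwise composition would show that $F$ is not bad. Every other $\tau_\eta$ is g-included in a triple of $J_*$ missed by $G$. No such triple can serve two members of $F$, because it would then g-include $(V,U(F)\setminus Y,Y\cap U(F))$. Hence $|F|\le\operatorname{def}(J)+1$. □

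### 4.2. The procedure

Let $\sigma=\langle\delta_1,\dots,\delta_r\rangle$ be a list of distinct triples of $J_*$, and suppose that $R=J_*\setminus\{\delta_1,\dots,\delta_r\}$ is layered. Put

$$P_j=C_{\delta_j}\cup\dots\cup C_{\delta_r}\quad(1\le j\le r),\qquad P_{r+1}=\emptyset .$$

For a class $T$ of $R$, let $H_T$ be the undirected graph on $Z_T$ in which two variables are adjacent unless a triple of $R_T$ separates them. A set is a clique of $H_T$ exactly when it is contained in $A\cup C$ or in $B\cup C$ for each $(A,B,C)\in R_T$.

The procedure builds a DAG from the last variable to the first. Each class is processed in $r+1$ phases, and the variables of $P_j$ are protected from deletion in phase $j$. Boundaries always refer to the whole model $\bar J$. All unspecified choices are arbitrary.

**Algorithm 1: Elimination guided by a list of triples**

```
function ELIMINATE(σ)
  X ← S
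  for each class T of R, in order of nondecreasing |R_T|, do
    for j ← 1 to r+1 do
      while there is x ∈ (T ∩ X) \ P_j with M(x,X) a clique of H_T do
        pa(x) ← bd(x,X)
        X ← X \ {x}
      end while
    end for
    if T ∩ X ≠ ∅ then return failure
  end for
  return the DAG with parent sets pa(x)
end function
```

The running time is $(r+1)n^{O(1)}m$.

**Lemma 3.** *While the class $T$ is being processed, every $x\in T\cap X$ satisfies $M(x,X)=M(x,X\cap Z_T)$, and every element of $bd(x,X)$ is adjacent to $x$ in $H_T$.*

**Proof.** We first show that, throughout the run,

$$(A\cap X,\ B\cap X,\ C\cap X)\in\bar J\qquad\text{for every }\theta=(A,B,C)\in R. \tag{2}$$

This holds initially, and by G2 it survives the deletion of a variable outside $C$. Suppose that $x\in C$ is deleted. By the clique test we may assume that $M(x,X)\subseteq A\cup C$. By B2, the boundary of $x$ in $X\cap X_\theta$ misses $B$. By (2) and B1, the same holds for each variable of $A\cap X$. So B1 gives

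$$((A\cap X)\cup x,\ B\cap X,\ (C\cap X)\setminus x)\in\bar J,$$

and G2 restores (2).

Now let $T$ be the current class. A variable $y\in Z_T\setminus T$ has $R(y)\supsetneq R_T$, so it has not been deleted. A variable $y\in X\setminus T$ has $|R(y)|\ge|R_T|$ and $R(y)\neq R_T$, so it lies in $U_T$. Definition 2 and G2 therefore give

$$(T\cap X,\ X\setminus Z_T,\ Z_T\setminus T)\in\bar J .$$

This triple has support $X$, so $M(x,X)\subseteq Z_T$ for $x\in T\cap X$. By B2,

$$M(x,X)=M(x,X\cap Z_T)=M(x,X\cap X_\theta)\qquad(\theta\in R_T).$$

By (2) and B1, the last set contains no variable that $\theta$ separates from $x$. □

**Lemma 4.** *Suppose that the run reaches the class $T$, and let $V\subseteq T$ be a stable set of $H_T$, that is, a set of pairwise nonadjacent vertices. Then any two elements of $V$ are separated by at least $2^{|V|-2}$ triples of $J_*$.*

**Proof.** When the processing of $T$ starts, $Z_T\subseteq X$. So Lemma 3 and B1 give $(V_1,V_2,Z_T\setminus V)\in\bar J$ for every partition of $V$ into $V_1$ and $V_2$. For distinct $u,v\in V$, there are $2^{|V|-2}$ partitions with $u\in V_1$ and $v\in V_2$. Each resulting triple is g-included in a member of $J_*$, and the sides of that member determine the partition. □

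## 5. Existence of maps with prescribed exceptions

### 5.1. Sufficient condition

**Proposition 1.** *If ELIMINATE$(\sigma)$ succeeds, it returns an I-map representing every triple of $R$.*

**Proof.** The reverse of the deletion order is a topological ordering. Its basic triples are in $\bar J$ by B1, so the graph is an I-map by D3. The clique test is the condition of Lemma 1 for the triples of $R$. □

### 5.2. Obstructions

We now show that a failure is explained by few triples. A vertex of an undirected graph is *simplicial* if its neighbours form a clique. A *hole* is an induced cycle of length at least four. By Dirac's theorem [6], a graph with no hole is complete or has two nonadjacent simplicial vertices.

The first step of the next proof is a form of the known existence result for avoidable vertices (see [4]).

**Lemma 5.** *Let $H$ be an undirected graph, let $E$ be a set of non-simplicial vertices, and let $z$ be any vertex. In polynomial time one can find a vertex set $W\ni z$ and, for each $w\in W\cap E$, a pair $e_w\subseteq W$ of nonadjacent neighbours of $w$, such that:*

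1. *$|W\setminus E|\le4$;*
2. *there are at most 8 stable sets contained in $E$ such that all but at most 11 of the pairs $e_w$ lie inside one of them.*

**Proof.** Call a vertex *terminal* if it is outside $E$ or lies on a hole. We claim that, after deleting any vertex $v$ and its neighbours, each remaining component $\Gamma$ contains a terminal vertex.

Suppose that no vertex of $\Gamma$ lies on a hole. Let $\Delta$ be the set of vertices outside $\Gamma$ with a neighbour in $\Gamma$. They are all adjacent to $v$. If two of them were nonadjacent, a shortest path joining them through $\Gamma$ would form a hole with $v$. So $\Delta$ is a clique, and $H[\Gamma\cup\Delta]$ has no hole. By Dirac's theorem this graph has a simplicial vertex in $\Gamma$. That vertex is also simplicial in $H$, so it is outside $E$. This proves the claim.

If $z\notin E$, take $W=\{z\}$. Otherwise $z$ has nonadjacent neighbours $u,v$. Delete $v$ and its neighbours, and let $\Gamma$ be the component containing $u$. In $H[\Gamma\cup z]$ take a shortest path $z,u',\dots,t$ from $z$ to a terminal vertex of $\Gamma$, where possibly $u'=t$. Next delete instead $u'$ and its neighbours, and use the component containing $v$ in the same way to get a path $z,v',\dots,t'$.

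Both paths are induced, their inner vertices lie in $E$, and $u',v'$ are distinct and nonadjacent. Put both paths in $W$. Set $e_z=\{u',v'\}$, and assign to each inner vertex its two neighbours on the path.

If $t\in E$, choose a hole through $t$. Let $K$ be the component containing $t$ of the part of this hole inside $E$. Add to $W$ the set $K$ and its at most two further neighbours on the hole. Assign to each vertex of $K$ its two neighbours on the hole. Treat $t'$ likewise. If a vertex receives several pairs, keep any one. Now each vertex of $W\cap E$ has a pair, and condition 1 holds.

Apart from $z$, pairs were assigned along at most four pieces: two path interiors and two sets $K$. If a piece is an induced path, its odd and its even vertices form two stable sets, and these contain all its pairs except at most two. If it is a whole hole, omit one vertex first; then at most three pairs are left out. This gives condition 2, with at most $1+2+2+3+3=11$ exceptions.

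Finally, a hole through a given vertex can be found by trying each pair of its nonadjacent neighbours and seeking a shortest path between them that avoids the vertex and its other neighbours. So the construction takes polynomial time. □

We associate a list $\sigma_D$ with each removable set $D$. It is used only in the proofs.

Fix an I-map $G_D$ representing $J_*\setminus D$, and let $\omega(x)$ be the number of triples of $J_*\setminus D$ whose support contains $x$. By Lemma 1, $\omega(y)\ge\omega(x)$ whenever $y$ is a parent of $x$. Sort any topological ordering by nonincreasing $\omega$, keeping tied variables in their original order. The result $\pi_D$ is again a topological ordering.

Let $t(\delta)$ be the largest position in $\pi_D$ of an element of $C_\delta$, with $t(\delta)=0$ if $C_\delta=\emptyset$. Then $\sigma_D$ is a fixed list of the members of $D$ in order of nonincreasing $t(\delta)$.

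**Proposition 2.** *Let $\sigma$ have length $r\le d$, let $R$ be layered, and suppose that a run of ELIMINATE$(\sigma)$ fails. From this run one can compute, in time $(d+2)^{O(1)}n^{O(1)}m$, a set $Q\subseteq R$ of size $O((d+1)^3)$ with the following property: $Q$ meets every removable set $D$ such that $|D|\le d$ and $\sigma$ is a subsequence of $\sigma_D$.*

**Proof.** Let $T$ be the class at which the run fails, and write $Z=Z_T$ and $H=H_T$. Let $X_j$ be the value of $X\cap Z$ at the end of phase $j$ for this class, and put $E_j=(X_j\cap T)\setminus P_j$. Then $X_1\supseteq\dots\supseteq X_{r+1}$ and $E_{r+1}\neq\emptyset$. By Lemma 3 and the stopping rule,

$$M(x,X_j)\text{ is not a clique of }H\text{ for any }x\in E_j. \tag{3}$$

By Lemma 3 again, no element of $E_j$ is simplicial in $H[X_j]$.

*Step 1: keys and marked pairs.* We choose some variables as *keys* of each phase, and we *mark* some nonadjacent pairs of $H$. The only key of phase $r+1$ is an arbitrary element of $E_{r+1}$.

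For $j\le r$, consider every $i\ge j$ with $C_{\delta_i}\subseteq Z$, and every side $A$ of $\delta_i$ that meets $E_j$. The set $C_{\delta_i}$ was protected in phases $1,\dots,j$, so $C_{\delta_i}\subseteq X_j$. There are two cases.

- **(a)** If $X_j\not\subseteq X_{\delta_i}$, choose an element of $X_j\setminus X_{\delta_i}$ as a key of phase $j$.
- **(b)** Otherwise B3 gives $M(x,X_j)\subseteq X_j\cap(A\cup C_{\delta_i})$ for $x\in A\cap E_j$. By (3), the latter set contains a nonadjacent pair. Mark one such pair and make both its elements keys of phase $j$.

For each $j\le r+1$ and each key of phase $j$, apply Lemma 5 to $H[X_j]$, the set $E_j$ and that key. Mark all the resulting pairs. Let $W_j\subseteq X_j$ be the union of the sets obtained for phase $j$. Then

$$\text{each }w\in W_j\cap E_j\text{ has two neighbours in }W_j\text{ that form a marked pair.} \tag{4}$$

*Step 2: the set $Q$.* Call a marked pair *light* if it is separated by at most $d$ of the triples of $J_*$ whose supports meet $T$. Put in $Q$:

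- **(Q1)** for each light pair, one triple of $R_T$ separating it;
- **(Q2)** for each $y\in\bigcup_jW_j\setminus T$, one triple of $R\setminus R_T$ whose support contains $y$;
- **(Q3)** for each $i$ with $C_{\delta_i}\not\subseteq Z$, one triple of $R_T$ whose support does not contain $C_{\delta_i}$.

These triples exist by the definitions of $H$, $T$ and $Z$.

There are $O((d+1)^2)$ keys and pairs marked in case (b). Each key contributes at most four triples to (Q2). By Lemma 4, a stable set $V\subseteq T$ containing a light pair has $2^{|V|-2}\le d$, so it contains only $O(d)$ pairs. Hence each application of Lemma 5 yields $O(d+1)$ light pairs. Thus $|Q|=O((d+1)^3)$, and $Q$ is computed within the stated time.

*Step 3: consequences of $Q\cap D=\emptyset$.* Let $D$ be as in the statement, and suppose that it misses $Q$. From now on, parents refer to $G_D$ and positions refer to $\pi_D$. Note that $Q\subseteq J_*\setminus D\subseteq R$. Every $x\in T$ has the following three properties.

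**(F1)** *No marked pair is contained in $fa(x)$.* By Lemma 1 it suffices to find a triple of $R_T\setminus D$ separating the pair. For a light pair, (Q1) provides one. Any other marked pair is separated by more than $d$ triples whose supports meet $T$. One of these is outside $D$, hence in $R$, and hence in $R_T$.

**(F2)** *Every $y\in\bigcup_jW_j\setminus T$ precedes $x$.* Each triple of $J_*\setminus D$ whose support contains $x$ is in $R_T$, so its support contains $y$. The support of the triple chosen in (Q2) contains $y$ but not $x$. Thus $\omega(y)>\omega(x)$.

**(F3)** *If $C_{\delta_i}\subseteq pa(x)$, then $C_{\delta_i}\subseteq Z$.* Otherwise the support of the triple chosen in (Q3) would not be ancestral, contrary to Lemma 1.

*Step 4: contradiction.* Write $\operatorname{pos}(x)$ for the position of $x$. Put $t_i=t(\delta_i)$ and $t_{r+1}=0$. Since $\sigma$ is a subsequence of $\sigma_D$, we have $t_1\ge\dots\ge t_{r+1}$. So every element of $P_j$ has position at most $t_j$.

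Call $x\in T$ *late* if, for some $k$, we have $x\in W_k$ and $\operatorname{pos}(x)>t_k$. The key of phase $r+1$ is late. Let $x$ be the late variable of largest position, with a corresponding index $k$. Let $j\le k$ be the least index such that $\operatorname{pos}(x)>t_j$. Then $x\in X_k\subseteq X_j$ and $x\notin P_j\supseteq P_k$, so $x\in E_j\cap E_k$. Moreover,

$$W_j\cup W_k\subseteq S_{(x)}\cup x. \tag{5}$$

Indeed, elements outside $T$ precede $x$ by (F2), and an element of $T\cap(W_j\cup W_k)$ following $x$ would be late.

By (4), (5) and (F1), some predecessor $u$ of $x$ is adjacent to $x$ in $H$ but is not a parent of $x$. So the basic triple of $x$ is nontrivial, and is g-included in some $\eta\in J_*$. Name the sides of $\eta$ as $A$ and $B$ so that

$$x\in A,\qquad S_{(x)}\setminus pa(x)\subseteq B,\qquad C_\eta\subseteq pa(x),\qquad S_{(x)}\cup x\subseteq X_\eta. \tag{6}$$

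Since $\eta$ separates the adjacent vertices $x$ and $u$, it is not in $R_T$. Its support meets $T$, so it is not in $R$. Therefore $\eta=\delta_i$ for some $i$.

From $C_\eta\subseteq pa(x)$ we get $t_i<\operatorname{pos}(x)$, and so $i\ge j$. Also $C_\eta\subseteq Z$ by (F3), and $x\in A\cap E_j$. Hence Step 1 considered $i$ and $A$ in phase $j$.

In case (a), $W_j$ contains a variable outside $X_\eta$, contrary to (5) and (6). In case (b), $W_j$ contains a marked pair disjoint from $B$. By (5) and (6) that pair lies in $fa(x)$, contrary to (F1). □

### 5.3. A necessary and sufficient condition

**Theorem 1.** *Let $J_*$ be the fast closure of a graphoid $\bar J$, and let $D\subseteq J_*$. The following are equivalent:*

1. *some I-map of $\bar J$ represents every triple of $J_*\setminus D$;*
2. *$J_*\setminus D$ is layered and, for some ordering $\sigma$ of $D$, every run of ELIMINATE$(\sigma)$ succeeds;*
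3. *$J_*\setminus D$ is layered and, for some ordering $\sigma$ of $D$, some run of ELIMINATE$(\sigma)$ succeeds.*

**Proof.** Assume 1. By Lemma 2, $J_*\setminus D$ is layered. If a run of ELIMINATE$(\sigma_D)$ failed, Proposition 2 with $d=|D|$ would give a subset of $J_*\setminus D$ that meets $D$. So 2 holds. Clearly 2 implies 3, and 3 implies 1 by Proposition 1. □

For $D=\emptyset$ we get a replacement for [2, Theorem 2] that requires no search.

**Corollary 1.** *A graphoid $\bar J$ has a perfect map if and only if $J_*$ is layered and, for each class $T$ of $J_*$, repeatedly deleting from $H_T$ an arbitrary simplicial vertex belonging to $T$ removes all of $T$.*

**Proof.** Let $\sigma$ be empty, so that $R=J_*$, and let $x\in T\cap X$ while $T$ is being processed. By B3, each variable of $X\setminus M(x,X)$ is separated from $x$ by a triple of $R_T$. Together with Lemma 3, this shows that $bd(x,X)$ is exactly the neighbourhood of $x$ in $H_T[X\cap Z_T]$. So the clique test says that $x$ is simplicial, and Theorem 1 applies. □

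The next example shows that the triples of $D$ cannot simply be erased from the model.

**Example 2.** Let $S=\{a,b,1,2,3,4\}$, and let $J$ consist of

$$\theta_1=(a,\{b,4\},\{1,2,3\}),\quad\theta_2=(b,\{a,2,3\},1),\quad\theta_3=(a,\{b,1\},2),\quad\theta_4=(b,\{a,2\},\emptyset).$$

Lemma 6 below gives $J_*=J$. The supports are nested, so every subset of $J_*$ is layered.

With the empty list, ELIMINATE deletes 4 and 3. It then fails, because $M(1,\{a,b,1,2\})=\{b,1,2\}$ and $\theta_2$ separates $b$ from 2. So there is no perfect map.

With $\sigma=\langle\theta_2\rangle$ it can delete $4,3,1,2,b,a$ in this order. The resulting graph has

$$pa(4)=\{b,1,2,3\},\quad pa(3)=\{a,1,2\},\quad pa(1)=\{b,2\},\quad pa(2)=\{a\},\quad pa(b)=pa(a)=\emptyset,$$

and represents $\theta_1,\theta_3,\theta_4$. Its basic triple $(3,b,\{a,1,2\})$ is g-included only in $\theta_2$, the triple it does not represent.

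## 6. Search algorithm

Applying Theorem 1 to every set of at most $d$ triples would cost a factor of order $m^d$. Algorithm 2 avoids this by branching only on the small sets given by Lemma 2 and Proposition 2.

**Algorithm 2: Search for removable sets**

```
procedure SEARCH(σ, d)
  R ← the triples of J_* that do not occur in σ
  if R is not layered then
    Q ← the set given by Lemma 2
    if |Q| > d+2 then return
  else
    run ELIMINATE(σ)
    if it returns a DAG G then output (J_* \ R, G) and return
    Q ← the set given by Proposition 2
  end if
  if σ has fewer than d members then
    for each θ ∈ Q and each list σ' obtained by inserting θ into σ do
      SEARCH(σ', d)
    end for
  end if
end procedure
```

**Theorem 2.** *Every graphoid has at most $(d+2)^{O(d)}$ inclusion-minimal removable sets of size at most $d$. Given its fast closure, with $m$ triples on $n$ variables, these sets can be listed, each with a corresponding I-map, in time*

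$$(d+2)^{O(d)}\,n^{O(1)}\,m .$$

*All the implied constants are absolute. In particular, an I-map representing the largest possible number of triples of $J_*$ can be found within this bound with $d=\operatorname{def}(J)$.*

**Proof.** Call SEARCH on the empty list. By Proposition 1, every output is a removable set of size at most $d$, together with a suitable I-map.

Let $D$ be an inclusion-minimal removable set with $|D|\le d$. Call an invocation *good* if its list $\sigma$ is a subsequence of $\sigma_D$. The first invocation is good. If a good invocation itself produces an output, that output is a removable subset of $D$, and so equals $D$.

Otherwise the invocation computes a set $Q\subseteq R$ that meets $D$, by Lemma 2 or Proposition 2. It does not stop at the test $|Q|>d+2$, because $\operatorname{def}(J)\le d$. Take $\theta\in Q\cap D$. This triple does not occur in $\sigma$, so $\sigma$ has fewer than $d$ members. Inserting $\theta$ in the proper place gives a good invocation with a longer list. Hence $D$ is eventually output.

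The recursion has depth at most $d$, and each invocation makes $O((d+1)^4)$ recursive calls. So there are $(d+2)^{O(d)}$ invocations, each costing $(d+2)^{O(1)}n^{O(1)}m$. Discarding repetitions, and outputs that properly contain another output, leaves exactly the minimal sets.

For the last statement, try $d=0,1,2,\dots$ until there is an output. □

## 7. Lower bounds

We need graphoids whose fast closure is explicit. Let $S=V\cup\{a,b\}$, where $a,b\notin V$ are called *hubs*. A *hub triple* with hub $h$ has the form $(h,\ h'\cup F,\ C)$, where $\{h,h'\}=\{a,b\}$ and $F,C$ are disjoint subsets of $V$. Its *interval* is $\{Y:C\subseteq Y\subseteq C\cup F\}$.

**Lemma 6.** *Let $K$ be a set of hub triples in which distinct triples with the same hub have disjoint intervals. Obtain $J$ from $K$ by adding*

$$(\{a,b\},\ F\cap F',\ C\cup C')$$

*whenever $(a,b\cup F,C)$ and $(b,a\cup F',C')$ are in $K$, their intervals meet, and $F\cap F'\ne\emptyset$. Then every triple of $\bar J$ is g-included in a triple of $J$. Hence $J_*$ consists of the maximal triples of $J$.*

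**Proof.** A triple of $K$ is *active* on $X\subseteq S$ if its interval contains $X\cap V$. At most one triple with each hub is active. Let $\Gamma_X$ be the graph on $X$ in which two variables are adjacent unless an active triple separates them. Let $\mathcal I$ consist of the triples $(A,B,C)$ with no edge between $A$ and $B$ in $\Gamma_{A\cup B\cup C}$.

We claim that if $u,v$ are nonadjacent in $\Gamma_X$, then $u$ has the same neighbours in $\Gamma_X$ and in $\Gamma_{X\setminus v}$. If $v$ is a hub, the active triples do not change. Otherwise $u$ is the hub of an active triple $(u,h'\cup F,C)$ with $v\in F$. This triple stays active on $X\setminus v$, and in both graphs the neighbourhood of $u$ is $C$.

The set $\mathcal I$ satisfies G1, G3 and G5, since these rules keep the support fixed. By the claim, deleting variables that have no neighbour in $A$ preserves the neighbourhoods of all elements of $A$. This gives G2 and G4. So $\mathcal I$ is a graphoid.

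When two intervals meet, their intersection runs from $C\cup C'$ to $C\cup C'\cup(F\cap F')$. It follows that $J\subseteq\mathcal I$, and hence $\bar J\subseteq\mathcal I$.

Take a triple of $\mathcal I$ with sides $A,B$, and consider the triples active on its support. The elements of $V$ are never separated from each other, so we may assume that $A\subseteq\{a,b\}$. If $B\cap V=\emptyset$, the sides are the two hubs; then some triple is active, and it g-includes the given one. Otherwise each $h\in A$ is the hub of an active triple with $B\cap V\subseteq F$. If $|A|=1$, that triple g-includes the given one. If $|A|=2$, the triple added for the two active triples does. □

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $p$ variables and $q$ clauses cannot be decided in time $2^{o(p+q)}$ [10].

**Theorem 3.** *Suppose that a graphoid is given by its fast closure.*

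1. *It is NP-hard to decide whether two given triples of $J_*$ are represented by a common I-map.*
2. *It is NP-hard to decide, given $d$, whether $\operatorname{def}(J)\le d$. Under ETH this cannot be done in time $2^{o(d)}(n+m)^{O(1)}$.*
3. *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate $\operatorname{def}(J)$ within a factor $m^{1-\varepsilon}$.*

**Proof.** Let $\varphi$ be a 3-CNF formula with $p\ge1$ variables and $q\ge1$ clauses, and let $\Lambda$ be the set of its $2p$ literals. Put $d=56(p+q+2)$ and take an integer $N>d$.

We use levels $k=1,\dots,\ell$, where $\ell=2N+p+q+2$. Each level has a scope $\Lambda_k\subseteq\Lambda$ and some *allowed* subsets of that scope. In increasing order, the levels are as follows.

| Levels | Scope | Allowed subsets |
|---|---|---|
| $N$ lower levels | $\Lambda$ | $\emptyset$ |
| level $N+1$ | $\emptyset$ | $\emptyset$ |
| one for each clause | its literals | the nonempty ones |
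| one for each variable $u$ | $\{u,\neg u\}$ | the proper ones |
| level $\ell-N$ | $\emptyset$ | $\emptyset$ |
| $N$ upper levels | $\Lambda$ | $\Lambda$ |

Levels that are neither lower nor upper are called *middle*. Let $V=\Lambda\cup\{c_1,\dots,c_\ell\}$. Put $h_k=a$ for odd $k$ and $h_k=b$ for even $k$, and let $h_k'$ be the other hub. For each level $k$ and each allowed set $\alpha$, put in $K$ the triple

$$\theta_{k,\alpha}=\big(h_k,\ \{h'_k,c_k\}\cup(\Lambda\setminus\Lambda_k),\ \{c_1,\dots,c_{k-1}\}\cup\alpha\big).$$

Distinct triples of the same level have disjoint intervals. A set in an interval of level $k$ contains $k-1$ or $k$ of the variables $c_i$, so intervals of different levels meet only if the levels are consecutive. Hence Lemma 6 applies, and $J_*$ can be computed in polynomial time.

Each level has at most 7 triples, and the added triples come only from consecutive middle levels. So $J$ consists of $N$ lower triples, $N$ upper triples and at most $d$ others. The variable $c_k$ lies in a side only in the triples $\theta_{k,\alpha}$. In particular, all lower and upper triples belong to $J_*$.

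*If $\varphi$ is satisfiable, one I-map represents all lower and upper triples.* Fix a satisfying assignment and start from the ordering $a,b,c_1,\dots,c_\ell$. Give $c_k$ level $k$. Insert the true literals just before $c_{N+1}$ and give them level $N+1$. Insert the false literals just before $c_{\ell-N}$ and give them level $\ell-N$.

Let $a$ and $b$ have no parents, and put $pa(y)=S_{(y)}\setminus h_k$ for each $y$ of level $k$. The set $\alpha=S_{(y)}\cap\Lambda_k$ is allowed, and $\theta_{k,\alpha}$ g-includes the basic triple of $y$. Also $\theta_{1,\emptyset}$ g-includes $(b,a,\emptyset)$. So the graph is an I-map.

A lower or upper triple of level $k$ has sides $\{h_k\}$ and $\{h'_k,c_k\}$, and its support is the ancestral set $S_{(c_k)}\cup c_k$. No family contains both hubs. Among the families of variables in this support, only $fa(c_k)$ contains $c_k$, and it omits $h_k$. By Lemma 1 the triple is represented.

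*If an I-map represents a lower triple and an upper triple, then $\varphi$ is satisfiable.* The support of the lower triple is ancestral, so we may take a topological ordering that begins with it. Let $k$ be a middle level. Both hubs precede $c_k$. By Lemma 1 applied to the upper triple, they are not both parents of $c_k$.

So the basic triple of $c_k$ is nontrivial, and it must be g-included in some $\theta_{k,\alpha}$. It follows that $c_1,\dots,c_{k-1}$ precede $c_k$, and that $L_k=S_{(c_k)}\cap\Lambda$ satisfies $L_k\cap\Lambda_k=\alpha$. Thus the sets $L_k$ increase along the middle levels. At the last clause level, $L_k$ meets every clause and contains no complementary pair of literals. So $\varphi$ is satisfiable.

These two facts prove statement 1. They also show that $\operatorname{def}(J)\le d$ if $\varphi$ is satisfiable, and $\operatorname{def}(J)\ge N$ otherwise.

For statement 2, take $N=d+1$, so that $n$, $m$ and $d$ are all $O(p+q)$. For statement 3, take $N=d^{\lceil2/\varepsilon\rceil}$. Then $m\le3N$ and $d\,m^{1-\varepsilon}\le3N/d<N$, so the approximation would distinguish the two cases. □

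## 8. Related works and conclusions

Verma and Pearl [19] decide whether a graphoid has a perfect map by constructing a skeleton and v-structures, orienting the remaining edges and checking the result. With the extension algorithm of Dor and Tarsi [7], this takes polynomial time when the queries are answered from $J_*$; see also the algorithm PC* in [3]. We therefore do not claim polynomial solvability of the case $d=0$ as new. Other treatments of exact representability include Peña's, through elementary triples [15], and Sadeghi's characterization of faithfulness [17].

The closest works are [2], from which Lemma 1 comes, and [3], which introduced the objective studied here and treated it by backtracking. To our knowledge, neither its fixed-parameter tractability nor its NP-hardness had been established.

Other measures of the quality of a graph have been considered. Raskutti and Uhler [16] minimize the number of arcs. Chickering, Heckerman and Meek [5] prove that finding an I-map with few parameters is NP-hard even with an independence oracle. In Theorem 3 the objective is different and all maximal triples are part of the input. Faller and Janzing [8] and Harviainen, Parviainen and Sharma [9] count individual independence statements on which a graph and the input disagree. Example 1 shows that every I-map may have exponentially many such disagreements when the defect is 1.

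Several ingredients of our method have precedents. Deleting sinks one at a time is used in [7], and deletion guided by Markov boundaries in [13]. Branching on small obstructions is the standard approach to parameterized chordal completion [11]. The additional difficulty here is that an unrepresented triple may still supply a basic triple, as in Example 2. The protected sets handle this, and Proposition 2 bounds the obstructions independently of $n$ and $m$.

Two questions remain open. The first is whether $(d+2)^{O(d)}$ can be reduced to $2^{O(d)}$, which would match Theorem 3. The second is whether Theorem 2 holds for semi-graphoids, since our proofs use the intersection rule G5 through B1.
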